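\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Can Adversarial Features Provably Break the Kernel Barrier of Sole Supervision?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with frozen hidden features, trained by supervision alone, needs order $d^k$ labelled pairs to learn a polynomial of degree $k$ in dimension $d$, even if the polynomial depends on only two directions. We prove that adding a discriminator can remove this barrier. For each $k\ge 8$ we study an explicit regression problem with Gaussian inputs. First, sole supervision with any loss has trivial risk until it has order $d^k$ pairs. Second, the same generator, from the same initialization, reaches any fixed accuracy from $d^2$ pairs when an unconditional Wasserstein discriminator with two weights is added to the squared loss. The convergence result is global and concerns plain gradient flow. The discriminator never sees which label belongs to which input, and neither marginal distribution depends on the unknown target. It succeeds by amplifying a weak signal that the supervised term stores while memorizing the training set.
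\end{abstract}

\section{Introduction}

Paired examples are often the most expensive ingredient of supervised learning. In super-resolution, segmentation and image translation, it is common to supplement the pointwise loss with a discriminator that compares predictions with real labels \cite{ledig,xue,isola,goodfellow}. Rout \cite{rout19} asked whether this augmentation is provably better than sole supervision. In that comparison the generator and its initialization are the same on both sides, and the discriminator is an unconditional Wasserstein critic \cite{arjovsky}.

The arguments of \cite{rout19} compare upper bounds on two gradients, which does not order the two risks. The sequel \cite{rout20} improves iteration bounds by assuming that the discriminator supplies useful gradients. Song et al.\ \cite{song} give error bounds for a combined least squares and Wasserstein objective. Cao et al.\ \cite{cao} analyze adversarial training in the kernel regime under alignment conditions. Other results point the opposite way. Matching the label distribution can increase distortion \cite{blau}, and for deterministic targets a conditional discriminator may merely reweight the pointwise loss \cite{lesieur}.

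The question is sharpest for lazy networks \cite{chizat}, where the limits of supervision are known. These are kernel machines, and they need order $d^k$ pairs for a target of degree $k$ \cite{ghorbani,kamath}. The usual remedy is to let the hidden features move. Suppose instead that they stay frozen, that the inputs are isotropic, and that all candidate targets have the same label distribution. An unconditional discriminator then seems to have nothing to teach. We ask:
\begin{itemize}
\item Can such a discriminator lower the test risk at all?
\item Can it change the exponent of the number of pairs required?
\item Does gradient training find the better solution, although the augmented objective is not convex?
\end{itemize}

\subsection{Summary of Contributions}

All three answers are positive. Our targets are proportional to $\rho^k\cos k\vartheta$, where $(\rho,\vartheta)$ are polar coordinates in a hidden plane.
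\begin{itemize}
\item With $o(d^k)$ pairs, sole supervision is asymptotically no better than predicting zero, whatever the loss and the training time. The adversarial term alone also fails (Theorem 3.1).
\item With $d^2$ pairs, the adversarial gradient at the supervised interpolant has a component that singles out the target (Theorem 3.4).
\item Our main result is that gradient flow on the augmented objective turns this component into an accurate predictor (Theorem 4.2). The exponent falls from $k$ to at most $2$, so the saving can exceed any fixed power of $d$.
\item The flow needs polylogarithmic time. Polynomially many gradient steps and unlabelled inputs suffice to follow it (Theorem 4.3).
\end{itemize}

We know of no earlier separation of this kind, but several ingredients have precedents. Theorem 3.1 is the standard dimension argument \cite{kamath}. Polynomial discriminators appear in \cite{lei}. Finding structure by ascending a fourth cumulant comes from independent component analysis \cite{hyvarinen}, and the link between that cumulant and tensor contractions underlies the fourth moment theorem \cite{nualart}. Unfoldings of a noisy tensor are used in tensor PCA \cite{richard}. Nonlinear functions of the labels, here $y^2$, are known to reveal hidden directions that correlations miss \cite{chen,damian}. In this way, specially designed algorithms and networks with moving features reach nearly linear sample size for related targets \cite{chen,lee}. We do not improve on those rates. What we show is that an adversarial term produces the effect inside a fixed linear model.

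\section{Preliminaries}

Fix $k\ge8$ and let $d\to\infty$. The symbols $\lesssim$, $\asymp$ and $O$ hide constants that depend on $k$ and on the desired accuracy, while $C_k$ depends on $k$ alone. The letter $\Lambda$ denotes a factor bounded by a fixed power of $\log d$, and may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the spectral norm. The product $\langle\cdot,\cdot\rangle$ is conjugate linear in its first argument. Gradients and projections of tensors refer to its real part.

\textbf{Generator and Target:} The input $x\in\mathbb{C}^{d+1}\cong\mathbb{R}^{2d+2}$ is a standard complex Gaussian. Let $\mathcal V$ be the space of symmetric tensors of order $k$ over $\mathbb{C}^{d+1}$. Its real dimension is $2\binom{d+k}{k}$. The generator is
\[
f_\theta(x)=\Real\langle\Phi(x),\theta\rangle,\qquad \Phi(x)=\sqrt{2/k!}\;x^{\otimes k},\qquad\theta\in\mathcal V .
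\]
Up to scale, this is an infinitely wide two-layer network with frozen units $\Real(\langle x,g\rangle^k)$ and Gaussian weights $g$. The target is $W=w^{\otimes k}$ for an unknown unit vector $w$. We observe $n$ independent pairs $(x_i,y_i)$ with $y_i=f_W(x_i)$. The risk and training loss are
\[
\mathscr R(\theta)=\E_x(f_\theta(x)-f_W(x))^2,\qquad \widehat L(\theta)=\frac1n\sum_i(f_\theta(x_i)-y_i)^2 .
\]
Let $\mathcal S$ be the real span of the $\Phi(x_i)$, let $P$ project onto $\mathcal S$, and let $P^\perp=I-P$.

\textbf{Moments:} For $T\in\mathcal V$, let $T_{(r)}$ be the matrix whose rows are indexed by the first $r$ indices of $T$. Wick's formula gives
\begin{equation}\label{wick}
\E f_T^2=|T|^2,\qquad \mu(T):=\tfrac23\E f_T^4=\sum_{r=0}^k\binom kr^2\tr\big[(T_{(r)}T_{(r)}^*)^2\big].
\end{equation}
Indeed, phase invariance gives $\mu(T)=k!^{-2}\E|\langle x^{\otimes k},T\rangle|^4$, and $k!^2\binom kr^2$ pairings join exactly $r$ indices of the first $T$ to the first $\overline T$. Thus $\mathscr R(\theta)=|\theta-W|^2$ and $\mathscr R(0)=1$. Put $q=\mu(W)=\binom{2k}k$. Each trace in \eqref{wick} is at most $|T|^2\|T_{(r)}\|^2\le|T|^4$, so
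\begin{equation}\label{gap}
q|T|^4-\mu(T)\ge|T|^2\big(|T|^2-\|T_{(2)}\|^2\big).
\end{equation}

For a matrix $B$, let $B\cdot T$ be the sum of the $k$ tensors obtained by applying $B$ to one index of $T$. Let $M=T_{(1)}T_{(1)}^*$, and let $\Sym$ average over permutations of the indices. Differentiating \eqref{wick} gives $\nabla\mu(T)=8|T|^2T+8kN(T)$, where
\[
N(T)=M\cdot T+E(T,T,T),\qquad E(X,Y,Z)=\frac1{2k}\sum_{r=2}^{k-2}\binom kr^2\Sym\big(X_{(r)}Y_{(r)}^*Z_{(r)}\big).
\]
Note that $\langle T,N(T)\rangle\ge0$ and that $E(W,W,W)=\nu W$ for a constant $\nu>0$.

\textbf{Grades:} Use an orthonormal basis containing $w$. The part $T_j$ of \emph{grade} $j$ keeps the entries with exactly $j$ indices equal to $w$. We write $T_k=cW$. With $\Pi=I-ww^*$, we have $M=m\,ww^*+A+uw^*+wu^*$, where
\begin{equation}\label{blocks}
m=\sum_j\frac jk|T_j|^2,\qquad A=\sum_j\Pi(T_j)_{(1)}(T_j)_{(1)}^*\Pi,\qquad u=\sum_j\Pi(T_j)_{(1)}(T_{j+1})_{(1)}^*w .
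\end{equation}
The letters $c,m,A,u$ always refer to the tensor under discussion. Define
\[
\sigma_1(T)=\|\Pi T_{(1)}\|,\qquad\sigma_2(T)=\max_{2\le r\le k-2}\|T_{(r)}\|,\qquad|T|_\beta=\sum_j\beta^{-j}|T_j| .
\]
Up to a constant, $|E(X,Y,Z)|$ is at most the Euclidean norm of any one argument times $\sigma_2$ of each of the other two. If $X,Y,Z$ have grades $i,l,i'$, then $X_{(r)}Y_{(r)}^*Z_{(r)}$ has grade $i+i'-l$. Hence, for $\beta\lesssim1$,
\begin{equation}\label{lip}
|N(T)-N(\widetilde T)|_\beta\lesssim\big(|T|_\beta+|\widetilde T|_\beta\big)^2\,|T-\widetilde T|_\beta .
\end{equation}
Finally, set
\[
D=d^{1/(k-1)},\qquad\beta_0=Dd^{-1/2},\qquad\text{so that}\qquad d^{-1/2}\beta_0^{k-1}=d^{1-k/2}.
\]

\section{Motivation}

\subsection{Supervised Gradients Never Leave the Span of the Data}

For any loss $l$, the gradient of $l(f_\theta(x_i);y_i)$ is a real multiple of $\Phi(x_i)$. Training from zero therefore stays in $\mathcal S$, with any step sizes, batches, momentum or weight decay.

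\textbf{Theorem 3.1} \textit{For every $w$ and every rule with output $\theta\in\mathcal S$,
\[
\E\,\mathscr R(\theta)\ge1-\frac{n}{2\binom{d+k}k}.
\]
For uniformly random $w$, the same bound holds for predictors in the span of $K(x_1,\cdot),\dots,K(x_n,\cdot)$, for any fixed kernel $K$. Also for random $w$, a rule that sees the labels and fresh inputs, but not the $x_i$, has expected risk at least $1$.}

\textit{Proof.} The unitary group acts irreducibly on $\mathcal V$ and contains the scalar phases. So for random $w$ we have $\E W=0$ and $\E(\Real\langle T,W\rangle)^2=|T|^2/\dim_{\mathbb R}\mathcal V$. The projection of $f_W$ on any $n$-dimensional subspace of $L^2$ that is independent of $w$ therefore has expected squared norm at most $n/\dim_{\mathbb R}\mathcal V$. This proves the second claim. The first follows because $\E|PW|^2$ does not depend on $w$. In the last case the predictor is independent of $w$, and $\E f_W=0$. \hfill$\square$

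From now on $n=d^2$, so the supervised interpolant is useless as a predictor. It does, however, retain a trace of $w$.

\textbf{Lemma 3.2} \textit{With probability $1-o(1)$, we have $\frac1n\sum_iy_i^2=1+o(1)$ and $\frac2{3n}\sum_iy_i^4=q+o(1)$, and the following hold.}

\textit{(a) $\widehat L(\theta)=\Real\langle\theta-Y^\star,\Sigma(\theta-Y^\star)\rangle$, where $Y^\star\in\mathcal S$. The operator $\Sigma$ vanishes on $\mathcal S^\perp$ and has eigenvalues $(1+o(1))\alpha^{-2}$ on $\mathcal S$, with $\alpha\asymp d^{1-k/2}$. Some $Z\in\mathcal S$ satisfies $|Y^\star-\alpha Z|\le\Lambda d^{-2}\alpha$.}

\textit{(b) This $Z$ has norm $1+o(1)$, and
\begin{gather*}
|Z_j|\le\Lambda d^{-j/2}\quad(j<k),\qquad c=\big(\sqrt{k!/2}+o(1)\big)d^{1-k/2},\qquad \sigma_2(Z_0),\ \sigma_1(Z_1),\ \sigma_2(Z_1)\le\Lambda/d,\\
m=(1+o(1))\frac{|Z_1|^2}k=\frac{k+1+o(1)}d,\qquad\|A-\Pi/d\|,\ |u|\le\Lambda d^{-3/2}.
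\end{gather*}}

\textit{(c) For all $T\in\mathcal V$, $j\ge1$ and $i\in\{1,2\}$,
\[
|(PT)_j|\le\Lambda d^{-1/2}\beta_0^{j-1}|T|,\qquad|PT_j|\le\Lambda d^{-1/2}|T_j|,\qquad\sigma_i\big((PT_0)_0\big)\le\Lambda\sqrt d\,\sigma_2(T_0).
\]
In particular, $|PT|_\beta\le2|T|$ whenever $\beta\gtrsim\beta_0$.}

\textit{Proof.} The claims on label moments are the law of large numbers. Write $x_i=z_iw+\rho_iv_i$, with $\rho_i>0$ and $v_i\perp w$ a unit vector. Put $t_i=z_i/\rho_i$ and $\hat x_i=x_i/|x_i|$. By Gaussian concentration we may assume that
\[
|z_i|\le\Lambda,\qquad\rho_i^2=d+O(\Lambda\sqrt d),\qquad|\langle v_i,v_l\rangle|,\ |\langle\hat x_i,\hat x_l\rangle|\le\Lambda d^{-1/2}\quad(i\ne l).
\]
Summing over rows, the real Gram matrix $\Gamma$ of the $\hat x_i^{\otimes k}$ is within $\Lambda d^{-2}$ of $I$, in both the spectral and the $\ell_\infty$ operator norm. Likewise, the Gram matrix of the $v_i^{\otimes(k-1)}$ is within $\Lambda d^{-3/2}$ of $I$.

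Put $h_i=\sqrt{k!/2}\,y_i/|x_i|^k$. The interpolant is $Y^\star=\sum_i(\Gamma^{-1}h)_i\hat x_i^{\otimes k}$. Define $\alpha>0$, $Z$ and real $p_i$ by
\[
\sum_ih_i\hat x_i^{\otimes k}=\alpha Z,\qquad Z=\sum_ip_i(v_i+t_iw)^{\otimes k},\qquad\sum_ip_i^2=1 .
\]
Then $\alpha^2=(1+o(1))k!\,n/(2d^k)$, and $p_i=(1+o(1))y_i/d$ uniformly in $i$. Since $|\Phi(x_i)|^2/n=(1+o(1))\alpha^{-2}$, part (a) follows.

Given all $z_i$ and $\rho_i$, the $p_i$ and $t_i$ are fixed and the $v_i$ are independent and uniform. We use the matrix Bernstein inequality \cite{tropp}: independent Hermitian matrices $B_i$ of size at most $d^k$ with $\|B_i\|\le R$ satisfy
\[
\Big\|\sum_i(B_i-\E B_i)\Big\|\lesssim\Big\|\sum_i\E B_i^2\Big\|^{1/2}\sqrt{\log d}+R\log d
\]
with probability $1-o(1)$. Let $V_r$ have columns $v_i^{\otimes r}$. The covariance of $v_i^{\otimes r}$ has norm $\binom{d+r-1}r^{-1}$, so
\begin{equation}\label{bern}
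\|V_r\|^2\le\Lambda(1+d^{2-r})\quad(0\le r\le k),\qquad\Big\|\sum_ip_i^2v_iv_i^*-\Pi/d\Big\|\le\Lambda d^{-3/2}.
\end{equation}

The tensor $Z_j$ is the sum of the $\binom kj$ arrangements of $w^{\otimes j}\otimes F_j$, where $F_j=\sum_ip_it_i^jv_i^{\otimes(k-j)}$. For $j<k$ the summands are centered and independent, so Markov's inequality gives $|F_j|\le\Lambda d^{-j/2}$. In the same way, $|\sum_ip_i^2\bar t_iv_i|\le\Lambda d^{-3/2}$. Gaussian moments give
\[
\E\,y_iz_i^k=\sqrt{k!/2},\qquad\E\,y_i^2|z_i|^2=k+1 .
\]
The law of large numbers now yields the value of $c=F_k$, and $|F_1|^2=(1+o(1))\sum_ip_i^2|t_i|^2=(k+1+o(1))/d$.

The unfoldings of $F_j$ are $V_r\diag(p_it_i^j)V_{k-j-r}^{\mathsf T}$, so \eqref{bern} gives the three bounds of size $\Lambda/d$. In \eqref{blocks}, the terms of $A$ and $u$ with $j\ge1$ are therefore at most $\Lambda d^{-2}$. In the terms with $j=0$, replace the Gram matrix of the $v_i^{\otimes(k-1)}$ by $I$. This costs $\Lambda d^{-5/2}$ and leaves $\sum_ip_i^2v_iv_i^*$ and $\sum_ip_i^2\bar t_iv_i$. Part (b) follows.

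For (c), write $PT=\sum_ig_i\hat x_i^{\otimes k}$, where $|g|\le2|T|$. Then $|(PT)_j|\le\Lambda d^{-j/2}\|V_{k-j}\||T|$, and \eqref{bern} gives the first bound. Taking adjoints gives the second. For $T=T_0$ we have $\max_i|g_i|\le2\max_i|\langle\hat x_i^{\otimes k},T_0\rangle|\le2\sigma_2(T_0)$. The third bound follows since $\|V_r\|\|V_{k-r}\|\le\Lambda\sqrt d$ for $1\le r<k$. \hfill$\square$

We work on this event from now on. The correlation $c$ of $Z$ with the target is tiny. Yet the matrix $M$ of $Z$ is $k+1$ times larger along $w$ than elsewhere, because it involves the squares of the labels.

\subsection{Leaving the Span with Adversarial Features}

\textbf{Wasserstein Objective:} The discriminator is $g_\psi(y)=\psi_1y^2+\frac23\psi_2y^4$. It minimizes the Wasserstein cost, with weight decay in place of a Lipschitz constraint:
\[
\E_x\,g_\psi(f_\theta(x))-\frac1n\sum_ig_\psi(y_i)+\frac12|\psi|^2 .
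\]
We keep it at its optimum,
\[
\psi_1=\frac1n\sum_iy_i^2-|\theta|^2,\qquad\psi_2=\frac2{3n}\sum_iy_i^4-\mu(\theta).
\]
Its real samples are the same $n$ labels. The expectation over $x$ requires only unlabelled Gaussian inputs.

\textbf{Augmented Objective:} The generator starts at $\theta=0$ and follows the negative gradient of $\widehat L(\theta)-\E_x\,g_\psi(f_\theta(x))$:
\begin{equation}\label{flow}
\dot\theta=a\theta+bN(\theta)-2\Sigma(\theta-Y^\star),\qquad a=2\psi_1+8|\theta|^2\psi_2,\qquad b=8k\psi_2 .
\end{equation}
Only $N$ can move $\theta$ out of $\mathcal S$. The next lemma shows that, on the tensors we shall meet, $N$ essentially multiplies grade $j$ by $jm$.

\textbf{Lemma 3.3} \textit{Let $0<\epsilon\lesssim\sqrt m$, $0<\beta\lesssim1$, $0<\eta\le1$ and $\omega_j=\epsilon\beta^{\max(j-1,1)}$. Suppose that
\begin{gather*}
\sigma_2(T_0),\ \sigma_1(T_1),\ \sigma_2(T_1)\lesssim\eta\omega_0,\qquad|T_j|\lesssim\eta\omega_j\quad(2\le j<k),\\
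|u|\lesssim\eta\omega_0\sqrt m,\qquad|c|\lesssim\sqrt m\,\beta^{k-1}.
\end{gather*}
Then $N(T)_j=jmT_j+A\cdot T_j+R_j$, where, with $\zeta=m\eta(\eta+\beta)$,
\begin{align*}
|R_0-(uw^*)\cdot T_1-E(T_0,T_0,T_0)|&\lesssim\zeta\omega_0,&|R_1|&\lesssim\zeta\omega_1+|u|\sigma_1(T_0),\\
|R_j|&\lesssim\zeta\omega_j\quad(2\le j<k),&\big|R_k-\nu|c|^2cW\big|&\lesssim m\eta^2\omega_k .
\end{align*}}

\textit{Proof.} The hypotheses and \eqref{blocks} give $|T_j|\lesssim\sqrt m\beta^{j-1}$ for $j\ge1$, and $\sigma_2(T_j)\lesssim\eta\omega_j$ for $j<k$. We have
\[
R_j=(wu^*)\cdot T_{j-1}+(uw^*)\cdot T_{j+1}+\sum_{i+i'-l=j}E(T_i,T_l,T_{i'}).
\]
The first term is at most $k|u|\sigma_1(T_{j-1})$, which is $\lesssim m\eta^2\omega_j$ for $j\ge2$. For $1\le j<k$, the second is at most $k|u||T_{j+1}|\lesssim m\eta\beta\omega_j$.

In the sum, the triples $(0,0,0)$ and $(k,k,k)$ appear in the statement. If exactly two indices equal $k$, then $l=k$ and the remaining index is $j<k$. Such a term is $\lesssim|c|^2\sigma_2(T_j)\lesssim m\beta\eta\omega_j$.

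For every other triple, use the Euclidean norm on a factor of largest grade and $\sigma_2$ on the other two. The term is then $\lesssim\sqrt m\,\eta^2\epsilon^2\beta^s$ with $s\ge2$. If $l\ge1$, then $s\ge i+i'+l-3\ge j-1$. If $l=0$, then $s\ge1+(i-1)+(i'-1)=j-1$. So the term is $\lesssim m\eta^2\omega_j$. \hfill$\square$

\textbf{Definition 3.1} A tensor $U$ is a \emph{seed} if
\begin{gather*}
|U_0|\le\Lambda,\qquad|U_1|^2=k,\qquad\sigma_i(U_0),\ \sigma_i(U_1)\le\Lambda d^{-1/2}\quad(i=1,2),\\
|U_j|\le\Lambda\beta_0^{j-1}/D\quad(2\le j<k),\qquad|c|\asymp\beta_0^{k-1},\qquad\arg c=o(1).
\end{gather*}
Measured against the geometric sequence $\beta_0^{j-1}$, the target component of a seed leads every intermediate grade by the factor $D/\Lambda$.

\textbf{Theorem 3.4} \textit{The tensor $\Xi=P^\perp N(Z)$ satisfies $|\Xi_1|\asymp d^{-3/2}$ and $|\Xi|_{\beta_0}\lesssim1/(dD)$. Every tensor within $\Lambda d^{-2}$ of $\Xi$ in the norm $|\cdot|_{\beta_0}$ is a positive multiple of a seed.}

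\textit{Proof.} Since $Z\in\mathcal S$, we have $\Xi=P^\perp H$ with $H=N(Z)-kZ/d$. By Lemma 3.2(b), Lemma 3.3 applies to $Z$ with $\epsilon=d^{-1/2}$, $\beta=\beta_0$ and $\eta=\Lambda/D$. Put $\tilde m=m-1/d=(k+o(1))/d$ and $\tilde A=A-\Pi/d$. Then
\[
H_j=j\tilde mZ_j+\tilde A\cdot Z_j+R_j .
\]
Call a tensor \emph{negligible} if its part of each grade $j$ is at most $\Lambda\omega_j/(dD)$. For $j\le1$ this threshold is $\Lambda d^{-2}$.

Since $\sigma_1(Z_0)^2\le\|A\|\lesssim1/d$, the quantities $|u||Z_1|$, $|u|\sigma_1(Z_0)$ and $|E(Z_0,Z_0,Z_0)|$ are at most $\Lambda d^{-2}$. Also $|c|^3\le d^{-2}\omega_k$. Thus every $R_j$ is negligible. So are $\tilde A\cdot Z_j$ for $j\ge1$ and $\tilde mZ_j$ for $2\le j<k$. With $B=\tilde A\cdot Z_0$, we get
\[
H=B+\tilde m(Z_1+kZ_k)+\text{negligible},\qquad|H|\le\Lambda d^{-3/2}.
\]

By Lemma 3.2(c), $(PH)_j$ is negligible for $j\ge1$, and $|P(H-B)|\le\Lambda d^{-2}$. Hence
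\[
\Xi=B-(PB)_0+\tilde m(Z_1+kZ_k)+\text{negligible}.
\]
We have $\sigma_i(B)\le k\|\tilde A\|\sigma_i(Z_0)$, so $\sigma_1(B)\le\Lambda d^{-2}$ and $\sigma_2(B)\le\Lambda d^{-5/2}$. Lemma 3.2(c) then gives $\sigma_i((PB)_0)\le\Lambda d^{-2}$. The perturbation allowed in the statement is negligible too. All the claims now follow from Lemma 3.2(b), on dividing by $\tilde m|Z_1|\asymp d^{-3/2}$. \hfill$\square$

The adversarial gradient thus starts the generator in a promising direction. We next show that the nonlinear dynamics keep this lead.

\section{Adversarial features reduce the number of pairs from $d^k$ to $d^2$}

\subsection{Expected Risk}

\textbf{Lemma 4.1} \textit{Fix $L\ge1$. Let $U(\tau)$ start from a seed and solve
\[
U'=P^\perp N(U+Y)+e,\qquad Y(\tau)\in\mathcal S,\quad|Y|\le d^{-3/2}|U|,\quad|e|\le d^{-2k}|U|^3 .
\]
Define $\epsilon$ and $\beta$ by $\epsilon'=m\epsilon$, $\epsilon(0)=1$ and $|c|=\epsilon\beta^{k-1}$. Until $\beta$ first reaches $L$,
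\begin{gather*}
m\asymp\epsilon^2,\qquad\beta\asymp\beta_0\epsilon,\qquad\arg c=o(1),\qquad\|U_{(2)}\|\le|c|+o(\epsilon),\\
|U_0|\le\Lambda+o(\epsilon),\qquad|U_1|=(\sqrt k+o(1))\epsilon,\qquad|U_j|=o(\epsilon)\quad(2\le j<k).
\end{gather*}}

\textit{Proof.} Let $\Delta_0=U_0-U_0(0)$, $\Delta_1=U_1-\epsilon U_1(0)$, and $\Delta_j=U_j$ for $2\le j<k$. With $\omega_j$ as in Lemma 3.3, put
\[
\eta=D^{-2/3}+\sum_{j<k}\frac{|\Delta_j|}{\omega_j},\qquad\lambda=m\big(\beta+D^{-1/4}\big).
\]
Then $\eta(0)\le2D^{-2/3}$. We work on the maximal interval on which $\eta\le D^{-1/2}$ and $\beta(0)/2\le\beta\le L$.

On this interval $m\asymp\epsilon^2$, $|U|\le\Lambda\epsilon$ and $d^{-1/2}\lesssim\beta/D$. Therefore $\sigma_1(U_j),\sigma_2(U_j)\lesssim\eta\omega_j$ for all $j<k$. By \eqref{blocks}, $|u|\lesssim\eta\omega_0\sqrt m$ and $\|A\|\lesssim m\eta^2$. So Lemma 3.3 applies to $U$.

\emph{Perturbations.} We have $|U|_\beta\le\Lambda\epsilon/\beta$. By \eqref{lip} and Lemma 3.2(c),
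\[
\big|P^\perp(N(U+Y)-N(U))\big|_\beta\le\Lambda\epsilon^3\beta^{-2}d^{-3/2}\le\Lambda\epsilon^3d^{-1/2}.
\]
Apply Lemma 3.2(c) also to $N=N(U)$, whose norm is at most $\Lambda\epsilon^3$. We obtain
\[
U_0'=(P^\perp N_0)_0+O(\Lambda m\omega_0/D),\qquad U_j'=N_j+O(\Lambda m\omega_j/D)\quad(j\ge1).
\]
Since $\eta\ge D^{-2/3}$, these errors are at most $mD^{-1/4}\eta\omega_j$.

\emph{Grade $k$.} Here $\omega_k=|c|$, so $c'=\big(km+\nu|c|^2+O(m\eta)\big)c$. Consequently
\begin{equation}\label{beta}
(\log\beta)'=m+O(\lambda),\qquad(\log\beta)'\ge m/2 .
\end{equation}
Thus $\beta$ increases, $\int m\,d\tau\lesssim\log d$ and $\int m\beta\,d\tau\le2L$. It follows that $\int\lambda\,d\tau\lesssim1$, that $\beta\asymp\beta_0\epsilon$, and that $\arg c$ changes by $O(D^{-1/2}\log d)$.

\emph{Grades $1\le j<k$.} Lemma 3.3 gives $|\Delta_j|'\le jm|\Delta_j|+O(\lambda\eta\omega_j)$.

\emph{Grade $0$.} We have $|E(U_0,U_0,U_0)|\le\Lambda\epsilon(\eta\omega_0)^2\lesssim\lambda\eta\omega_0$. The term $(uw^*)\cdot U_1$ needs a sharper estimate. Let $F$ be the tensor of order $k-1$ obtained by fixing one index of $U_1$ at $w$, so that $|F|^2\le m$. For $\xi\perp w$ put $J\xi=(\xi w^*)\cdot U_1$. This is the sum of the $k$ arrangements of $\xi\otimes F$, and therefore
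\[
|J\xi|^2=k|\xi|^2|F|^2+k(k-1)|\xi^*F_{(1)}|^2\le k\big(m+k\sigma_1(U_1)^2\big)|\xi|^2 .
\]
The contribution of $\Delta_0$ to $u$ in \eqref{blocks} is $J^*\Delta_0/k$. The remainder $\tilde u$ of $u$ satisfies
\[
|\tilde u|\le\sigma_1(U_0(0))\sqrt m+\sum_{j\ge1}\sigma_1(U_j)|U_{j+1}|\lesssim\sqrt m\big(D^{-1/4}+\beta\big)\eta\omega_0 .
\]
Hence $|Ju|\le\|J\|^2|\Delta_0|/k+\|J\||\tilde u|\le m|\Delta_0|+O(\lambda\eta\omega_0)$. Projections do not increase norms, so $|\Delta_0|'\le m|\Delta_0|+O(\lambda\eta\omega_0)$.

\emph{Closing the estimate.} By \eqref{beta}, $(\log\omega_j)'=\max(j,2)\,m+O(\lambda)$. Adding the bounds for all grades below $k$ gives $\eta'\lesssim\lambda\eta$, and hence $\eta\lesssim D^{-2/3}$. The interval can therefore end only at $\beta=L$. The remaining claims follow from $\eta=o(1)$. \hfill$\square$

\textbf{Definition 4.1} For $0<\delta\le1/2$, let $t_\delta$ be the first time at which $|\psi|\le\delta$ along \eqref{flow}, and let $\mathscr R_{aug}=\mathscr R(\theta(t_\delta))$. This stopping rule uses neither $w$ nor further labels. Let $\mathscr R_{sup}=\min_{\theta\in\mathcal S}\mathscr R(\theta)$. It is a lower bound on the risk of sole supervision for every loss and stopping time.

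\textbf{Theorem 4.2} \textit{Fix $k\ge8$ and $0<\delta\le1/2$, and let $n=d^2$. For every $w$, with probability $1-o(1)$, the time $t_\delta$ is finite, $\widehat L(\theta(t_\delta))=O(d^{2-k})$, and
\[
\mathscr R_{aug}\le C_k\,\delta,\qquad\text{whereas}\qquad\mathscr R_{sup}=1-o(1).
\]}

\textit{Proof.} The last claim follows from Theorem 3.1, since $\mathscr R_{sup}\le1$. For later use, we allow an additive error of norm at most $d^{-3k}$ on the right side of \eqref{flow}.

Write $\theta=X+Y$ with $Y=P\theta$. We work while $\psi_2>0$, and will see that this holds throughout. Then $2|\theta|^4\le q+o(1)$, so $\theta$, $a$ and $b$ are bounded. By Lemma 3.2(a), $\frac d{dt}|Y-Y^\star|\le-\alpha^{-2}|Y-Y^\star|+O(1)$. Therefore
\begin{equation}\label{pin}
|Y-Y^\star|\le2\alpha e^{-t/\alpha^2}+O(\alpha^2).
\end{equation}
In particular $|Y|\lesssim\alpha\lesssim d^{-3}$ at all times, and $\widehat L=O(\alpha^2)$ for $t\ge1$. The other component satisfies
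\begin{equation}\label{X}
\dot X=aX+bP^\perp N(X+Y)+O(d^{-3k}).
\end{equation}

\emph{Step 1: a seed forms.} Let $\chi(t)=\exp\int_0^ta$. We work while $\alpha^3\chi\le\sqrt d$ and $|X|_{\beta_0}\le\alpha^3\chi/d$. Then $|\theta|=o(1)$, $a=2+o(1)$ and $b\asymp1$, so this period has length $O(\log d)$. By \eqref{lip}, \eqref{pin} and Lemma 3.2,
\[
|N(\theta)-\alpha^3N(Z)|_{\beta_0}\lesssim\alpha^2|Y-\alpha Z|+\big(\alpha^2+|X|_{\beta_0}^2\big)|X|_{\beta_0}\lesssim\alpha^3\big(\Lambda d^{-2}+e^{-t/\alpha^2}+\chi d^{-2}\big).
\]
Divide \eqref{X} by $\alpha^3\chi$ and integrate:
\[
\Big|\frac X{\alpha^3\chi}-\Xi\int_0^t\frac b\chi\Big|_{\beta_0}\le\Lambda d^{-2}.
\]
Since $|\Xi|_{\beta_0}=o(1/d)$, the assumed bound on $X$ is never attained. The period thus ends at the time $t_0\asymp\log d$ at which $\alpha^3\chi=\sqrt d$. The integral is then of order one. By Theorem 3.4, $X(t_0)$ is a positive multiple of a seed, and $|X(t_0)|\gtrsim1/d$.

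\emph{Step 2: the discriminator keeps pushing.} Fix a large constant $L$. For $t\ge t_0$, rescale $\chi$ by a constant so that $U=X/\chi$ starts at that seed. Change time by $\dot\tau=b\chi^2$. As long as
\begin{equation}\label{boot}
\psi_2\gtrsim1\qquad\text{and}\qquad|X|\gtrsim1/d,
\end{equation}
equation \eqref{X} has the form required by Lemma 4.1. We show that \eqref{boot} persists until $\beta=L$.

The lemma gives $\|U_{(2)}\|\le|c|+o(\epsilon)$ and $|U|^2\ge|c|^2+\epsilon^2$, while $|c|\le L^{k-1}\epsilon$. By \eqref{gap}, there is a constant $\delta_1=\delta_1(k,L)>0$ with
\[
\mu(X)\le(q-\delta_1)|X|^4 .
\]
Since $\mu$ is homogeneous of degree four, \eqref{X} gives
\[
\tfrac d{dt}\mu(X)\le8\psi_1\mu(X)+C_k|\psi_2|+o(1).
\]
Take a constant $\delta_2>0$ much smaller than $\delta_1$. If $\mu(X)=q-\delta_2$, then $|X|^4\ge(q-\delta_2)/(q-\delta_1)$. In that case $\psi_1\le-\delta_1/C_k$ and $\psi_2=\delta_2+o(1)$, so the derivative is negative. Hence $\mu(X)$ stays below $q-\delta_2$, and $\psi_2\ge\delta_2/2$.

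Next, $\langle\theta,N(\theta)\rangle\ge0$ and $|Y|\lesssim\alpha$ give
\[
\tfrac d{dt}\log|X|\ge2\psi_1+8|\theta|^2\psi_2-o(1).
\]
The right side exceeds a positive constant whenever $|X|\le1$. So $|X|$ grows exponentially until it reaches $1$, and does not fall below $1$ afterwards. This proves \eqref{boot}.

\emph{Step 3: the target takes over.} In the original time,
\[
\tfrac d{dt}\log\epsilon=b|X|^2\frac m{|U|^2},\qquad\frac1\Lambda\le\frac m{|U|^2}\le1 .
\]
Since $\beta\asymp\beta_0\epsilon$, the value $\beta=L$ is reached when $\epsilon\asymp1/\beta_0$, which is a positive power of $d$. The period with $|X|<1$ lasts $O(\log d)$ and adds only $O(1)$ to $\log\epsilon$. After it, $\log\epsilon$ grows at rate at least $1/\Lambda$. So $\beta=L$ at some time $t_1\le\Lambda$, and $|X(t_1)|\ge1$.

At that time $|c|=L^{k-1}\epsilon$, $\arg c=o(1)$ and $|U-cW|\le(\sqrt k+o(1))\epsilon$. Thus $X/|X|$ is within $C_k/L$ of $W$. Moreover $1\le|X|^4\le q/\mu(X/|X|)$, and $\mu$ is $C_k$-Lipschitz on the ball of radius $q$. It follows that
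\begin{equation}\label{end}
|\theta(t_1)-W|\le C_k/L,\qquad|\psi(t_1)|\le C_k/L .
\end{equation}
Choosing $L\ge C_k/\delta$ gives $t_\delta\le t_1$. Also $t_\delta>t_0$, because $\psi_2=q+o(1)$ during Step 1.

\emph{Step 4: the stopping rule.} Now let $c$ denote the coefficient of $W$ in $\theta(t_\delta)$. By Lemma 4.1, $\|\theta_{(2)}\|\le\Real c+o(1)$. Since $|\psi|\le\delta$, the numbers $|\theta|^2$ and $\mu(\theta)$ are within $\delta+o(1)$ of $1$ and $q$. By \eqref{gap}, $\|\theta_{(2)}\|\ge1-C_k\delta$. Therefore
\[
\mathscr R_{aug}=|\theta|^2+1-2\Real c\le C_k\delta .
\]
\hfill$\square$

Both procedures fit the training set, so the gain is entirely in generalization. The supervised term fixes the component of $\theta$ in $\mathcal S$. The adversarial term uses that component to build the target in $\mathcal S^\perp$, where no supervised gradient reaches.

\subsection{Rate of Convergence}

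\textbf{Theorem 4.3} \textit{In the setting of Theorem 4.2, with probability $1-o(1)$, we have $t_\delta\le(\log d)^{O(1)}$. Now replace $\E_x$ in both objectives by an average over $d^{11k}$ independent unlabelled inputs, and replace the flow by gradient descent with step size $d^{-6k}$. With probability $1-o(1)$, one of the first $d^{7k}$ iterates has risk at most $\delta$. The number of labelled pairs is still $d^2$.}

\textit{Proof.} The first claim was shown in Step 3. The sampled moments of $f_\theta$ are forms in $\theta$ whose coefficients are the averages of $\Phi^{\otimes2}$ and $\Phi^{\otimes4}$, viewed as real tensors. Since $\E|\Phi|^8\lesssim d^{4k}$, their mean squared errors are $O(d^{-7k})$. With probability $1-o(1)$, the vector field therefore changes by $o(d^{-3k})$ on the ball of radius $q$, which contains the trajectory.

On that ball, the field in \eqref{flow} and its Lipschitz constant are $O(\alpha^{-2})=O(d^{k-2})$. So the linear interpolation of the iterates solves \eqref{flow} with error at most $d^{-3k}$, as the proof of Theorem 4.2 allows. Apply \eqref{end} with $L$ large, and take the iterate nearest to $t_1$. \hfill$\square$

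We have not tried to optimize these powers. With the same pairs, sole supervision does not reach risk $1/2$ after any number of steps.

\section{Conclusion}

We compared supervised learning with and without an unconditional discriminator, keeping the generator, the initialization and the labelled data the same. Sole supervision needs order $d^k$ pairs for every loss, while the augmented objective learns from $d^2$. Adversarial features can therefore be provably better by an arbitrarily large polynomial factor, even when neither marginal carries information about the target.

The theorem covers one family of noiseless targets, with a matched homogeneous kernel and a discriminator kept at its optimum. It does not say that adversarial features always help. We leave open whether nearly $d$ pairs suffice for the same flow, and whether the result extends to general link functions and to the tangent kernel of a ReLU network.

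\end{document}
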